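\documentclass[letterpaper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{braket}
\usepackage{hyperref}

\newcommand{\tr}{\mathrm{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On a short proof of the Entropy Photon-Number Inequality
for a number-diagonal input and a vacuum input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the one-mode Entropy Photon-Number Inequality (EPnI)
when one input is the vacuum and the other is any state diagonal in the number
basis. This known result contains the two-eigenvalue and high-entropy cases of
Das, Sharma and Muthukrishnan. The proof applies Jensen's inequality twice to
the tails of the photon-number distribution. It works at a fixed transmissivity
and needs no semigroup, truncation or energy constraint. It also identifies the
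finite-entropy equality cases, and the inequality follows in the same way when
a thermal state replaces the vacuum.
\end{abstract}

\section{Introduction}

Guha, Erkmen and Shapiro \cite{guha} proposed the Entropy Photon-Number
Inequality (EPnI) as a bosonic counterpart of the entropy power inequality of
Shannon and Stam \cite{shannon,stam}. Much of its interest comes from capacity
problems, notably that of the bosonic broadcast channel \cite{broadcast}.

We work with one mode at each input. Two modes with annihilation operators $a$
and $b$ are prepared in the state $\rho_A\otimes\rho_B$ and meet at a
beam-splitter of transmissivity $\eta\in[0,1]$. If $\rho_C$ is the state of the
output mode $c=\sqrt{\eta}\,a+\sqrt{1-\eta}\,b$, the EPnI reads
\begin{equation}
\label{bigepni}
g^{-1}[S(\rho_C)]\geq\eta\,g^{-1}[S(\rho_A)]+(1-\eta)\,g^{-1}[S(\rho_B)].
\end{equation}
Here $S(\rho)=-\tr(\rho\log\rho)$, and
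\begin{equation}
g(y)=(y+1)\log(y+1)-y\log y,\qquad y\geq0,
\end{equation}
is the entropy of the thermal state of mean photon number $y$, which gives
weight $y^k/(y+1)^{k+1}$ to the number state $\ket{k}$. The function $g$ is
strictly increasing and concave. Logarithms are natural, and we put $0\log0=0$,
$g^{-1}(\infty)=\infty$ and $0\cdot\infty=0$.

Das, Sharma and Muthukrishnan \cite{das} took $\rho_B$ to be the vacuum and
$\rho_A$ to be diagonal in the number basis. They obtained \eqref{bigepni} when
$\rho_A$ has two nonzero eigenvalues or sufficiently high entropy. De Palma,
Trevisan and Giovannetti removed the restrictions on $\rho_A$
\cite{attenuator} and later allowed $\rho_B$ to be thermal \cite{prl}. The proof
in Ref.~\cite{attenuator} bounds the derivative of the entropy in $\eta$ by
analysing the Karush--Kuhn--Tucker conditions of truncated problems, and then
integrates the bound. The simplest earlier proof known to us is that of Beigi
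and Rahimi-Keshari \cite{meta}, which covers all one-mode phase-covariant
Gaussian channels with finite-energy inputs. It too is infinitesimal: it
establishes a logarithmic Sobolev inequality for the generator of a semigroup
and passes from the generator to the channel. A recent preprint of OpenAI
\cite{openai} treats the general multimode EPnI for finite-energy inputs by a
much longer variational argument.

In this paper, we prove \eqref{bigepni} directly, at the given value of $\eta$,
for vacuum $\rho_B$ and every number-diagonal $\rho_A$. The idea is to attach to
a photon number $X$ the ratios $r_k=\Pr\{X>k\}/\Pr\{X=k\}$. The entropy of $X$
is the average of $g(r_X)$, and each output ratio is at least a conditional
average of $\eta r_X$. Jensen's inequality does the rest. The first of these two
facts comes from viewing $X$ as the outcome of a sequence of Bernoulli trials, an
idea that we take from Ref.~\cite{meta}. Our contribution is to combine it with
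the second fact, which makes the infinitesimal inequality and its integration
unnecessary.

The proof occupies Section~\ref{sec:vacuum} and relies on none of the results
just mentioned. Section~\ref{sec:thermal} adapts it to thermal $\rho_B$.

\section{The beam-splitter acting on number states}

Let $\rho_B=\ket{0}\bra{0}$ and $\rho_A=\sum_{k\geq0}x_k\ket{k}\bra{k}$, where
$\pmb{x}=[x_0,x_1,\dots]$ is a probability vector. With the second output
$d=\sqrt{1-\eta}\,a-\sqrt{\eta}\,b$, we have
$a^\dagger=\sqrt{\eta}\,c^\dagger+\sqrt{1-\eta}\,d^\dagger$. Expanding
$(a^\dagger)^k/\sqrt{k!}$ and applying it to the vacuum gives
\begin{equation}
\ket{k}_A\ket{0}_B\longrightarrow
\sum_{i=0}^k\sqrt{K_{ik}}\,\ket{i}_C\ket{k-i}_D,
\qquad K_{ik}\triangleq\binom{k}{i}\eta^i(1-\eta)^{k-i}.
\end{equation}
We set $K_{ik}=0$ for $i>k$, and note that $\sum_iK_{ik}=1$. After the partial
trace over $D$, the output is $\rho_C=\sum_iz_i\ket{i}\bra{i}$ with
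\begin{equation}
\label{output}
z_i=\sum_{k\geq0}K_{ik}x_k.
\end{equation}
In other words, each photon is kept independently with probability $\eta$. In
terms of the Shannon entropy $H$, \eqref{bigepni} becomes
\begin{equation}
\label{epni}
g^{-1}[H(\pmb{z})]\geq\eta\,g^{-1}[H(\pmb{x})].
\end{equation}
Both sides agree when $\eta=0$ or $\eta=1$.

\section{$\rho_A$ is diagonal in the number basis and $\rho_B$ is the vacuum}
\label{sec:vacuum}

Denote the tails of the input and the output by
\begin{equation}
t_k\triangleq\sum_{j>k}x_j,\qquad u_i\triangleq\sum_{j>i}z_j.
\end{equation}
Let $\mathcal{S}\triangleq\{k:x_k>0\}$, and put $r_k\triangleq t_k/x_k$ for
$k\in\mathcal{S}$. Since $x_0+t_0=1$ and $t_k=x_{k+1}+t_{k+1}$, the input is
thermal with mean $N$ if and only if
\begin{equation}
\label{thermal}
t_k=Nx_k\quad\text{for all }k\geq0.
\end{equation}

We need three elementary facts. The first is the chain rule for the successive
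questions ``is the photon number equal to $k$?'' (compare the proof of Theorem~1
in Ref.~\cite{meta}).

\begin{lemma}
\label{lem:entropy}
Every probability vector $\pmb{x}$, of finite or infinite entropy, satisfies
\begin{equation}
H(\pmb{x})=\sum_{k\in\mathcal{S}}x_k\,g(r_k).
\end{equation}
\end{lemma}
\begin{proof}
We have $x_k+t_k=t_{k-1}$, where $t_{-1}=1$. Hence, for $k\in\mathcal{S}$,
\begin{equation}
x_k\,g(r_k)=-x_k\log x_k+t_{k-1}\log t_{k-1}-t_k\log t_k,
\end{equation}
and the right side vanishes for $k\notin\mathcal{S}$. On summing over
$0\leq k\leq n$, the last two terms telescope to $-t_n\log t_n$, which tends to
zero.
\end{proof}

The second is the familiar relation between binomial tails and waiting times.

\begin{lemma}
\label{lem:tail}
For every $i\geq0$,
\begin{equation}
u_i=\eta\sum_{k\geq0}K_{ik}t_k.
\end{equation}
\end{lemma}
\begin{proof}
Let $X$ have distribution $\pmb{x}$, and independently toss a sequence of coins
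with success probability $\eta$. Then $u_i$ is the probability that the
$(i+1)$-th success occurs within the first $X$ tosses. That success occurs at
toss $k+1$ with probability $\eta K_{ik}$, and $X\geq k+1$ with probability
$t_k$. Now sum over $k$.
\end{proof}

The third concerns only the function $g$. Convexity of this kind was used in
Ref.~\cite{broadcast} and appears as Lemma~15 of Ref.~\cite{multimode}, whose
calculation we follow.

\begin{lemma}
\label{lem:convex}
For $0<\eta<1$, the function $F(s)\triangleq g[\eta\,g^{-1}(s)]$ is strictly
increasing and strictly convex on $[0,\infty)$.
\end{lemma}
\begin{proof}
For $y>0$, let $\psi(y)\triangleq-g'(y)/g''(y)=y(y+1)\log(1+1/y)$. The
derivative of $\psi(y)/y$ is $\log(1+1/y)-1/y<0$, so $\psi(\eta y)>\eta\psi(y)$.
Now $F'[g(y)]=\eta g'(\eta y)/g'(y)>0$, and
\begin{equation}
\label{logder}
\frac{d}{dy}\log F'[g(y)]=\frac{1}{\psi(y)}-\frac{\eta}{\psi(\eta y)}>0.
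\end{equation}
Thus $F'$ is positive and strictly increasing on $(0,\infty)$, and $F$ is
continuous at $0$.
\end{proof}

\begin{theorem}
\label{thm:vacuum}
Inequality \eqref{epni} holds for every probability vector $\pmb{x}$ and every
$\eta\in[0,1]$. If $0<\eta<1$ and $H(\pmb{x})<\infty$, equality holds if and
only if $\rho_A$ is thermal, the vacuum included.
\end{theorem}
\begin{proof}
We may assume $0<\eta<1$. If $z_i>0$, Lemma~\ref{lem:tail}, with the terms
$k\notin\mathcal{S}$ dropped, gives
\begin{equation}
\label{average}
\frac{u_i}{z_i}\geq\sum_{k\in\mathcal{S}}\frac{K_{ik}x_k}{z_i}\,\eta r_k,
\end{equation}
and the weights $K_{ik}x_k/z_i$ sum to one by \eqref{output}. Therefore
\begin{align}
H(\pmb{z})&\stackrel{a}{=}\sum_{i:\,z_i>0}z_i\,g\Big(\frac{u_i}{z_i}\Big)
\stackrel{b}{\geq}\sum_{i:\,z_i>0}\ \sum_{k\in\mathcal{S}}K_{ik}x_k\,g(\eta r_k)
\nonumber\\
&\stackrel{c}{=}\sum_{k\in\mathcal{S}}x_k\,F[g(r_k)]
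\stackrel{d}{\geq}F[H(\pmb{x})].
\label{chain}
\end{align}
Step $a$ is Lemma~\ref{lem:entropy} for $\pmb{z}$. Step $b$ is \eqref{average}
together with Jensen's inequality for the increasing concave function $g$. Step
$c$ uses $\sum_iK_{ik}=1$ and the fact that $K_{ik}x_k=0$ when $z_i=0$. Step $d$
is Jensen's inequality for $F$, followed by Lemma~\ref{lem:entropy} for
$\pmb{x}$. It remains valid for $H(\pmb{x})=\infty$, with $F(\infty)=\infty$,
because $F$ lies above a line of positive slope. Applying $g^{-1}$ proves
\eqref{epni}.

Suppose that $H(\pmb{x})<\infty$ and that equality holds. By strict convexity in
$d$, the ratios $r_k$, $k\in\mathcal{S}$, have a common value $N$. Since
$K_{0k}=(1-\eta)^k>0$, we have $z_0>0$, and equality in $b$ forces equality in
\eqref{average} for $i=0$. Hence $t_k=0$ for $k\notin\mathcal{S}$, and
\eqref{thermal} follows. Conversely, \eqref{thermal} and Lemma~\ref{lem:tail}
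give $u_i=\eta Nz_i$, so both sides of \eqref{epni} equal $\eta N$.
\end{proof}

Theorem~\ref{thm:vacuum} contains the two-eigenvalue result of Ref.~\cite{das},
with its equality condition, since the vacuum is the only thermal state of finite
rank. It also contains the high-entropy result, and no threshold on the entropy
is needed.

\section{$\rho_A$ is diagonal in the number basis and $\rho_B$ is thermal}
\label{sec:thermal}

Now let $\rho_B$ be thermal with mean $N_B$, and put $w\triangleq(1-\eta)N_B$.
The beam-splitter conserves the total photon number, so $\rho_C$ is again
diagonal. Its eigenvalues are given by \eqref{output}, where $K_{ik}$ now denotes
the probability of $i$ photons in $C$ when $\rho_A=\ket{k}\bra{k}$. We do not
need a formula for $K_{ik}$. We use only the standard fact that a thermal
$\rho_A$ of mean $y$ produces a thermal $\rho_C$ of mean $\eta y+w$ (see, for
example, Eq.~(32) of Ref.~\cite{multimode}). The tails $t_k$ and $u_i$ are defined
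as before. The next identity is closely related to the recurrences for $K_{ik}$
obtained from generating functions in Ref.~\cite{ladder}.

\begin{lemma}
\label{lem:tail2}
For every probability vector $\pmb{x}$ and every $i\geq0$,
\begin{equation}
\label{tail2}
u_i=\sum_{k\geq0}K_{ik}(\eta t_k+wx_k).
\end{equation}
\end{lemma}
\begin{proof}
Fix $i$. After rearranging nonnegative terms, the two sides are
$\sum_k\alpha_kx_k$ and $\sum_k\beta_kx_k$, where
\begin{equation}
\alpha_k=\sum_{j>i}K_{jk}\leq1,\qquad
\beta_k=wK_{ik}+\eta\sum_{l<k}K_{il}\leq w+k.
\end{equation}
For a thermal input of mean $y$, both sides equal $(\eta y+w)z_i$, by
\eqref{thermal} applied to the input and to the output. Such inputs include
$x_k=(1-q)q^k$ for every $0<q<1$. The power series $\sum_k\alpha_kq^k$ and
$\sum_k\beta_kq^k$ therefore agree on $(0,1)$, so $\alpha_k=\beta_k$ for all $k$.
\end{proof}

\begin{theorem}
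\label{thm:thermal}
If $\rho_A$ is diagonal in the number basis and $\rho_B$ is thermal, then
\eqref{bigepni} holds for every $\eta\in[0,1]$.
\end{theorem}
\begin{proof}
The endpoints are equalities, so let $0<\eta<1$ and
$F_w(s)\triangleq g[\eta\,g^{-1}(s)+w]$. The function $\psi$ is the product of
the positive increasing functions $y+1$ and $y\log(1+1/y)$. Hence
$\psi(\eta y+w)\geq\psi(\eta y)>\eta\psi(y)$, and the calculation
\eqref{logder}, with $\eta y+w$ in place of $\eta y$, shows that $F_w$ is
strictly increasing and convex. By Lemma~\ref{lem:tail2}, \eqref{average} holds
with $\eta r_k+w$ in place of $\eta r_k$. The steps of \eqref{chain} then give
\begin{equation}
H(\pmb{z})\geq\sum_{k\in\mathcal{S}}x_k\,g(\eta r_k+w)
=\sum_{k\in\mathcal{S}}x_k\,F_w[g(r_k)]\geq F_w[H(\pmb{x})].
\end{equation}
Since $g^{-1}[S(\rho_B)]=N_B$, this is \eqref{bigepni}.
\end{proof}

\section{Discussion}

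Ref.~\cite{das} also obtains the EPnI for certain finite-dimensional
perturbations of its inputs. These cases follow from the equality condition in
Theorem~\ref{thm:vacuum}. Fix $0<\eta<1$ and $n\geq1$, and consider inputs
$\rho_A,\rho_B$ supported on the span of $\ket{0},\dots,\ket{n}$. The output is
supported on the span of $\ket{0},\dots,\ket{2n}$, so both sides of
\eqref{bigepni} are continuous in the inputs. Let $\hat{\rho}_A$ be any
number-diagonal input of this kind other than the vacuum. It is not thermal, so
the inequality is strict at $(\hat{\rho}_A,\ket{0}\bra{0})$. It therefore holds
for all sufficiently close pairs supported on the same span, diagonal or not.

To reach an arbitrary one-mode $\rho_A$, one further result is needed, which we
do not reprove. Let $\rho_A^\downarrow$ be the number-diagonal state whose entries
are the eigenvalues of $\rho_A$ in decreasing order. By the main theorem of
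Ref.~\cite{passive}, if $\rho_B$ is thermal or the vacuum, the output for
$\rho_A^\downarrow$ majorizes the output for $\rho_A$, and so has no greater
entropy. Since $S(\rho_A^\downarrow)=S(\rho_A)$, Theorem~\ref{thm:thermal} then
yields \eqref{bigepni} for every one-mode $\rho_A$ and thermal $\rho_B$. This
recovers the attenuator bounds of Refs.~\cite{attenuator,prl}.

The argument depends on the linear ordering of the number states of a single
mode, and on the thermal form of $\rho_B$. We make no claim about entangled
multimode inputs or about two arbitrary inputs, for which the reader is referred
to Ref.~\cite{openai}.

\end{document}
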